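# Routing Without a Routing Dataset: Minimax Rates from the Geometry of the Price List

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM routers are usually trained on an expensive dataset in which every model answers every prompt. We determine what is lost when a router must instead learn from its own traffic, where each user states a trade-off between the metrics and only the served response can be evaluated. We find the minimax excess risk, up to logarithmic factors, for any number of models and metrics, any Hölder smoothness and any labelling budget. No margin condition or assumption on the prompt distribution is needed. The rate is governed by an integer read off the price list, which measures how simply a mixture of other models can imitate one model's use of resources. With accuracy and cost as the only metrics, learning from traffic is polynomially slower than learning with free labels for all models. With a third metric in general position, the loss disappears once the dimension is at least twice the smoothness. An optimistic version of the CARROT router attains all these rates without buying a single extra response.

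## 1 Introduction

A predictive router sends each prompt to one of several large language models (LLMs), weighing accuracy against cost and other metrics. Somerstep et al. (2025) gave this problem a minimax theory. Their router, CARROT, estimates every metric of every model and minimizes a weighted sum of the estimates, so one set of estimates serves every trade-off. For $\gamma$-smooth metrics in dimension $d$ and margin exponent $\alpha$, its excess risk after $n$ training prompts is of the optimal order $n^{-(1+\alpha)\gamma/(2\gamma+d)}$.

That analysis is motivated by the expense of training data, but it takes the format of the data as given: every model answers every prompt. A deployed router already produces responses that someone wanted, and users with different trade-offs are sent to different models. Can this traffic replace the dataset? The obstacle is that the traffic is selected by the router itself. A model that looks slightly worse than its competitors is rarely served, so an error about it may persist.

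We answer this question in the minimax sense. The answer involves the *zero router* of Hu et al. (2024), which mixes models at random without reading the prompt. Suppose a mixture of $a$ other models uses less than model $m$ of $b$ resources, and the same amount of all the others. We call this an imitation of order $a+b-1$. Let $j$ be the least order that the price list permits.

**Theorem 1.1 (Theorems 3.5 and 3.8, informal).** *Suppose that the users' trade-offs are spread over the simplex and that no two models use identical resources. For a router that serves $T$ users and may evaluate $n\le T$ responses, the minimax excess risk per user is, up to logarithmic factors,*
$$
n^{-\frac{2\gamma}{2\gamma+d}}+T^{-\frac{(j+1)\gamma}{(j+2)\gamma+d}} .
$$
*The option of buying additional responses does not improve this rate.*

The first term is the rate of CARROT at $\alpha=1$. The second is the price of having no dataset. If the metrics are accuracy and cost, then $j=1$ and the second term can dominate. If users also weigh latency and the price list is in general position, then $j\ge2$, and the first term dominates whenever $d\ge2\gamma$.

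We prove two further results. First, CARROT started on $n$ fully labelled prompts and retrained on enough of its own traffic, with no exploration, performs as if it had been given $n^{(j+1)/2}$ prompts, provided $d\ge(j-1)\gamma$ (Theorem 3.9). Second, optimistic CARROT remains minimax optimal for user populations that have no density, and its risk is given by a formula in the models' market shares (Theorem 3.11).

### 1.1 Paper outline

Section 2 defines the problem and the routers. Section 3 states the lower and upper bounds, and Section 4 evaluates them on concrete price lists. Proofs are in Appendix A.

### 1.2 Related literature

**Routing from partial feedback.** Wei et al. (2025) train a router from the outcome of the served model alone, with trade-offs drawn uniformly from the simplex. This is essentially our protocol, studied empirically. Wei et al. (2026) study online routing with a limited number of evaluations, and Lai et al. (2026) reduce the cost of the dataset through sparse supervision.

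**Exploration by diverse users.** It is known that differences between users can substitute for exploration (Schmit and Riquelme, 2018). The closest works, Chen et al. (2018) and Gan et al. (2019), consider arms with vector outcomes and users with random linear preferences, without covariates. The first assumes that every arm is the favourite of a fixed positive fraction of users. The second proves instance-dependent bounds. The minimax rate is decided by instances in which that fraction tends to zero, and the order $j$ describes how fast it does so. Greedy policies also succeed in linear bandits with diverse contexts (Kannan et al., 2018; Bastani et al., 2021), but they typically fail in Lipschitz contextual bandits (Slivkins et al., 2025).

**Minimax studies in nonparametric bandits.** Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Hu et al. (2022) obtain bandit analogues of the rates of Audibert and Tsybakov (2007). With $K$ metrics and $\gamma\le1$, one could treat the prompt and the trade-off as a single covariate. This gives $T^{-2\gamma/(2\gamma+d+K-1)}$ under a density assumption on the prompts, which is slower than our rate unless $K=2$ and $\gamma=1$. The lower bounds of these papers do not apply here, because our losses are linear in the trade-off. Gur et al. (2022) show that bandit policies cannot in general adapt to unknown smoothness. Corollary 3.10 gives a regime in which routers can.

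## 2 Routing problem and plug-in approach

### 2.1 Notation and preliminaries

There are $M\ge2$ models and $K\ge2$ metrics, with lower values preferred. Metric 1 is the error rate, and metrics $2,\dots,K$ are *resources*. A prompt $X\in[0,1]^d$ has an outcome matrix $Y\in[0,1]^{M\times K}$ with conditional mean $\Phi(X)$. Following Somerstep et al. (2025), the first $K_1\ge1$ columns of $\Phi$ are unknown and the others are known functions.

We write an $M\times K$ matrix as $\theta=(q,c)$, where $q$ is the column of error rates and $c$ is the *price list* of resources. Rows are denoted $\theta_m$ and $c_m$. The unit vector of metric $b$ is $e_b$, and $E_{mk}$ is the matrix with a single one at $(m,k)$. The simplex of trade-offs is $\mathbb S\subset\mathbb R^K$, and $\mathrm{vol}$ is its uniform probability measure.

Metric $k\le K_1$ has smoothness $\gamma_k>0$, and we put $D_k=d/\gamma_k$. Constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the fixed parameters of the problem. They do not depend on the horizon, the budgets or the distribution. The symbol $\tilde O$ also hides powers of $\log T$.

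### 2.2 The routing problem

Let $(X_t,\mu_t,Y_t)$, $t\le T$, be i.i.d. from $P$, with $\mu_t\in\mathbb S$ and $\mathbb E[Y_t\mid X_t,\mu_t]=\Phi(X_t)$. In round $t$ the router sees $(X_t,\mu_t)$ and serves a model $m_t$. It may then read any of the labels $[Y_t]_{m_t,k}$, $k\le K_1$. Between rounds it may buy a fresh response of any model to any prompt for a fixed fee $\phi>0$, and read the labels of that response.

Each metric has a budget on the total number of labels read, which may be infinite. For example, a cost label comes with the bill, whereas an error label needs a judge. Let $n_k\ge1$ be the smaller of $T$ and the budget of metric $k$. The excess risk of a router $A$ is
$$
\mathcal E_P(A)=\frac1T\,\mathbb E\Big[\sum_{t=1}^T\Big\{\langle\mu_t,\Phi_{m_t}(X_t)\rangle-\min_m\langle\mu_t,\Phi_m(X_t)\rangle\Big\}+\phi\cdot\#\{\text{purchases}\}\Big].
$$

### 2.3 Plug-in approach

Put $\Lambda=(\log T)^{5+\max_kD_k}$. Let $\delta_k$ be $(M\Lambda/n_k)^{1/(2+D_k)}$, rounded up to a power of two and capped at one. Our upper bounds use only the following properties of the estimator.

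**Lemma 2.1.** *Let Assumption 3.1 below hold and let $T$ exceed a constant. Suppose each entry $(m,k)$ receives at most $2T$ labels, each requested before its value is seen. There are estimates $\hat\Phi_{mk}(x)$ and widths $w_{mk}(x)\in[\delta_k,1]$, updated as labels arrive, with these properties.*

*(a) With probability at least $1-1/T$, $|\hat\Phi_{mk}(x)-\Phi_{mk}(x)|\le2w_{mk}(x)$ for all $m,k,x$ at all times.*

*(b) The widths never increase.*

*(c) For each entry, $\sum w^{2+D_k}\mathbb 1\{w>\delta_k\}\le\Lambda$. The sum is over its labels, and $w$ is the width at the label's prompt just before the label arrives.*

*(d) The estimates, unlike the widths, use only an upper bound on the $\gamma_k$.*

For known metrics we set $\hat\Phi_{mk}=\Phi_{mk}$ and $w_{mk}=0$.

> **Optimistic CARROT.** In round $t$:
> 1. Form $\tilde\theta=\hat\Phi(X_t)-2w(X_t)$.
> 2. Serve the first model $m_t$ that minimizes $\langle\mu_t,\tilde\theta_m\rangle$.
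> 3. Read the label of metric $k\le K_1$ if $w_{m_tk}(X_t)>\delta_k$.

This router buys nothing. It reads no label of metric $k$ if $\delta_k=1$. Otherwise, by (c), it reads at most $M\Lambda\delta_k^{-2-D_k}\le n_k$ of them.

> **Retrained CARROT.** Start from a seed of $n\le T$ independent prompts from $P_X$, labelled for all models. In round $t$, serve a minimizer of $\langle\mu_t,\hat\Phi_m(X_t)\rangle$ and read all its labels.

## 3 Statistical efficiency of routing from traffic

### 3.1 Technical assumptions

**Assumption 3.1 (Smoothness).** For $k\le K_1$, each $\Phi_{mk}$ is $(\gamma_k,L)$-Hölder on $[0,1]^d$. That is, its value at $y$ differs from its Taylor polynomial of degree $\lceil\gamma_k\rceil-1$ around $x$ by at most $L\|y-x\|^{\gamma_k}$.

**Assumption 3.2 (Price lists).** $\Phi(x)\in\Theta=[0,1]^M\times\mathcal C$ for all $x$. The nonempty set $\mathcal C\subset(0,1)^{M\times(K-1)}$ is a finite union of products $\mathcal C'\times\mathcal C''$. Here $\mathcal C'$ is a compact convex set with nonempty interior in the coordinates of the unknown resources, and $\mathcal C''$ is any compact set in the coordinates of the known ones.

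If all resources are known, $\mathcal C$ is an arbitrary compact set, for example a single price list.

**Assumption 3.3 (Diverse users).** Given $X$, the trade-off $\mu$ has a density with respect to $\mathrm{vol}$ that lies between $1/\kappa$ and $\kappa$.

Let $\mathcal P$ be the class of distributions satisfying these three assumptions. The distribution of the prompts is unrestricted.

**Definition 3.4 (Imitation order).** An *imitation* of model $m$ at $c\in\mathcal C$ is an identity
$$
c_m=\sum_{i\in S}\pi_ic_i+\sum_{b\in B}\xi_be_b,\tag{1}
$$
where $\emptyset\ne S\subset[M]\setminus\{m\}$, $B\subset\{2,\dots,K\}$, all coefficients are positive, and $\sum_i\pi_i=1$. Its *order* is $|S|+|B|-1$. Let $j_k$ be the least order of an imitation with $k\notin B$, over all $m$ and $c\in\mathcal C$. If there is none, put $j_k=\infty$.

We have $j_1=\min_kj_k$, and Carathéodory's theorem gives $j_k\in\{0,\dots,K-1,\infty\}$. If two models can use identical resources, every $j_k$ is zero. Otherwise every $j_k$ is positive. Define
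$$
r_k=n_k^{-\frac{(1+\min\{j_k,1\})\gamma_k}{2\gamma_k+d}}+T^{-\frac{(j_k+1)\gamma_k}{(j_k+2)\gamma_k+d}},\tag{2}
$$
where the second term is $1/T$ if $j_k=\infty$.

### 3.2 The lower bound

**Theorem 3.5 (Lower bound).** *For every horizon and all label budgets,*
$$
\inf_A\sup_{P\in\mathcal P}\mathcal E_P(A)\gtrsim\sum_{k\le K_1}r_k .
$$

**Remark 3.6.** The second term of (2) has a simple explanation. A model imitated at order $j$ can be within $\Delta$ of optimal for only a fraction $\Delta^j$ of users. These users supply $T\Delta^j$ cheap trials, whereas learning a metric to precision $\Delta$ takes $\Delta^{-2-d/\gamma}$ trials. At the $\Delta$ where the two counts agree, the router loses $\Delta$ on a fraction $\Delta^j$ of users. Trying the model on other users costs at least as much.

### 3.3 The upper bound

Define the cell of users who prefer model $m$, and its volume, by
$$
U_m(\theta)=\{\mu\in\mathbb S:\langle\mu,\theta_m\rangle\le\langle\mu,\theta_i\rangle\text{ for all }i\},\qquad v_m(\theta)=\mathrm{vol}\,U_m(\theta).
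$$
Mistakes occur near the boundary of a cell, while labels come from the whole cell. The main step is therefore a reverse isoperimetric inequality. Let $\Theta_\epsilon$ be the set of matrices within entrywise distance $\epsilon$ of $\Theta$.

**Lemma 3.7.** *Let $j_1\ge1$. There are $\epsilon_0,C>0$ such that for all $\theta\in\Theta_{\epsilon_0}$, all $m,k$ and all $\Delta>0$,*
$$
v_m(\theta)-v_m(\theta+\Delta E_{mk})\le C\Delta\,v_m(\theta)^{1-1/j_k}.
$$

For $j_k=1$ this is Lipschitz continuity of cell volumes, which is familiar from semi-discrete optimal transport (Kitagawa et al., 2019). For larger $j_k$ it says that a small cell also has a small boundary.

**Theorem 3.8 (Upper bound).** *Optimistic CARROT satisfies*
$$
\sup_{P\in\mathcal P}\mathcal E_P=\tilde O\Big(\sum_{k\le K_1}r_k\Big).
$$

Together with Theorem 3.5, this identifies $\sum_kr_k$ as the minimax rate. The router does not need to know $\mathcal C$, the $j_k$ or the distribution of users.

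A seed dataset can take the place of optimism.

**Theorem 3.9 (Retraining).** *Let $j_1\ge1$ and let the label budgets be infinite. Not counting the price of its seed, retrained CARROT satisfies*
$$
\sup_{P\in\mathcal P}\mathcal E_P=\tilde O\Big(\sum_{k\le K_1}\Big\{r_k+n^{-\min\left\{1,\frac{(j_k+1)\gamma_k}{2\gamma_k+d}\right\}}\Big\}\Big).
$$

A router that is frozen after the seed has excess risk at least of order $n^{-2\gamma_k/(2\gamma_k+d)}$ in the worst case (Appendix A.5). Retraining thus improves the exponent of $n$ whenever $j_k\ge2$.

**Corollary 3.10.** *Let $j_1\ge2$ and $d\ge4\gamma_k$ for all $k\le K_1$, with infinite label budgets. Buy all responses to the first $n=\lceil T^{2/3}\rceil$ prompts, and run retrained CARROT afterwards. This router attains the minimax rate up to logarithmic factors, fees included, without knowing the $\gamma_k$.*

Indeed, the seed adds $O(n/T)=O(T^{-1/3})$ to the risk. This term and $n^{-3/(2+D_k)}$ are both $O(T^{-2/(2+D_k)})$ when $D_k\ge4$. The estimator can use $d/4$ as its bound on the smoothness.

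### 3.4 Arbitrary user populations

Users may cluster on a few service tiers, so we now drop Assumption 3.3. Let $\mathcal C$ be a product of intervals satisfying Assumption 3.2, and let the label budgets be infinite. Let $\nu$ be any distribution on $\mathbb S$ under which $\mu_1\ge3/4$ and $\mu_k\ge\underline\mu>0$ for all $k\le K_1$. Let $\mathcal P_\nu$ be the class satisfying Assumptions 3.1 and 3.2, with $\mu\sim\nu$ independent of $X$.

The *market share* $s_m(\theta)$ is the $\nu$-probability that $m$ is the first minimizer of $\langle\mu,\theta_i\rangle$ over $i$. With $D=\max_kD_k$, put
$$
\omega_T(\nu)=\sup_{\theta\in\Theta,\ m,\ \Delta>0}\ \frac{\Delta\,\{s_m(\theta)-s_m(\theta+\Delta E_{m1})\}}{1+T\,s_m(\theta)\,\Delta^{2+D}} .\tag{3}
$$

**Theorem 3.11.** *Every router has $\sup_{P\in\mathcal P_\nu}\mathcal E_P\gtrsim\omega_T(\nu)$. Optimistic CARROT, with $\tilde\theta$ clipped entrywise to $\Theta$, has $\sup_{P\in\mathcal P_\nu}\mathcal E_P=\tilde O(\omega_T(\nu))$. The constants do not depend on $\nu$.*

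## 4 Routing in three case studies

We return to Assumption 3.3.

**Binary routing.** Let $M=K=2$, with one model always dearer than the other. The only imitation is that of the dear model by the cheap one, with $B=\{2\}$. Hence $j_1=1$ and $j_2=\infty$. Accuracy incurs the additional term $T^{-2\gamma_1/(3\gamma_1+d)}$, while cost is learned at its offline rate.

**Three or more price points.** Let $K=2$ and $M\ge3$, with distinct costs. A mixture of a cheap and a dear model matches the cost of a middle one, so $j_1=j_2=1$. An unknown cost now also contributes a term $T^{-2\gamma_2/(3\gamma_2+d)}$, even if every bill is observed.

**Accuracy, cost and latency.** Let $K=3$. Suppose that, throughout $\mathcal C$, no two models have the same cost or the same latency, and no three (cost, latency) points are collinear. This excludes all imitations of orders zero and one, so every $j_k\ge2$. Almost every price list has this property, and it persists on a small neighbourhood of such a list.

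The table compares protocols when $j_1\ge1$, the unknown metrics have a common smoothness $\gamma$, and label budgets are infinite. Its first and last rows are proved in Appendix A.5.

| Source of labels | Minimax excess risk, up to logarithms |
|---|---|
| All models, free, after every round | $T^{-2\gamma/(2\gamma+d)}$ |
| Own traffic, $(j_1-1)d\ge2\gamma$ | $T^{-2\gamma/(2\gamma+d)}$ |
| Own traffic, $j_1=1$ | $T^{-2\gamma/(3\gamma+d)}$ |
| A purchased dataset of the best size, without retraining | $T^{-2\gamma/(4\gamma+d)}$ |

## 5 Discussion

In the minimax sense, a router with diverse users never needs to buy a dataset. Whether it would benefit from a free one depends on the imitation order and the label budget. Adding a metric can make learning easier, because it lowers the fraction of users for whom a nearly useless model is a close call.

The analysis has three limits. The upper and lower bounds differ by logarithmic factors. The number of models is fixed, and the constant in Lemma 3.7 grows as the price list approaches one of lower order. Finally, $j_k$ is a worst case over $\mathcal C$, so the rate may be pessimistic when low-order imitations occur only on rare prompts.

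## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- J.-Y. Audibert, A. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- H. Bastani, M. Bayati, K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- B. Chen, P. Frazier, D. Kempe (2018). Incentivizing exploration by heterogeneous users. *COLT*.
- C. Gan, J. Yang, R. Zhou, C. Shen (2019). Online learning with diverse user preferences. arXiv:1901.07924.
- A. Goldenshluger, A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*.
- Y. Gur, A. Momeni, S. Wager (2022). Smoothness-adaptive contextual bandits. *Operations Research*.
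- Q. J. Hu et al. (2024). RouterBench: a benchmark for multi-LLM routing system. arXiv:2403.12031.
- Y. Hu, N. Kallus, X. Mao (2022). Smooth contextual bandits. *Operations Research*.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- J. Kitagawa, Q. Mérigot, B. Thibert (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *JEMS*.
- G. Lai et al. (2026). Routing should pay for itself: sparse supervision for economical LLM routing. arXiv:2609.37402.
- V. Perchet, P. Rigollet (2013). The multi-armed bandit problem with covariates. *Annals of Statistics*.
- P. Rigollet, A. Zeevi (2010). Nonparametric bandits with covariates. *COLT*.
- S. Schmit, C. Riquelme (2018). Human interaction with recommendation systems. *AISTATS*.
- A. Slivkins, Y. Xu, S. Zuo (2025). Greedy algorithm for structured bandits. arXiv:2503.04010.
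- S. Somerstep et al. (2025). CARROT: a cost aware rate optimal router. arXiv:2502.03261.
- W. Wei et al. (2025). Learning to route LLMs from bandit feedback: one policy, many trade-offs. arXiv:2510.07429.
- W. Wei et al. (2026). Online learning with LLM experts from limited feedback. arXiv:2609.05820.

## A Supplementary definitions, results and proofs

### A.1 Learning the risk functions

The estimator combines local polynomial regression, the layered samples of Auer (2002), and the interval-intersection rule of Goldenshluger and Nemirovski (1997).

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let the vectors $\psi_s$ be predictable, let $\varepsilon_s$ be conditionally centred and 1-sub-Gaussian, and let $V_t=I+\sum_{s\le t}\psi_s\psi_s^\top$. Then, with probability at least $1-\beta$,
$$
\Big\|\sum_{s\le t}\psi_s\varepsilon_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\beta)\quad\text{for all }t.\tag{4}
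$$

**Proof of Lemma 2.1.** Fix $f=\Phi_{mk}$, drop the index $k$, and put $\ell=\log T$.

*Construction.* Take all powers of two $h\in[T^{-1/d},1]$ and $\Delta\in[1/T,1/2]$. For each pair $(h,\Delta)$ and each cube of the grid of side $h$, keep a list of labelled prompts from that cube. Let $\psi(x)$ be the vector of monomials, up to a fixed degree of at least $\lceil\gamma\rceil-1$, in the coordinates that rescale the cube to $[0,1]^d$. With sums over the list, define
$$
V=I+\sum_i\psi(X_i)\psi(X_i)^\top,\qquad \hat f_{h,\Delta}(x)=\psi(x)^\top V^{-1}\sum_i\psi(X_i)Y_i .
$$
Call $(h,\Delta)$ *ready* at $x$ if $\|\psi(x)\|_{V^{-1}}\le\Delta/\ell$ for the list of the cube containing $x$. A new label is stored for every pair that is not ready at its prompt.

Each insertion multiplies $\det V$ by at least $1+\Delta^2/\ell^2$, and $\log\det V\lesssim\ell$. So each list has length $N\lesssim\ell^3\Delta^{-2}$.

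*Error of a ready pair.* On a cube, $f=\langle u,\psi\rangle+R$ with $|R|\lesssim h^\gamma$. Equivalence of norms on polynomials gives $\|u\|\lesssim1$. We have
$$
\hat f_{h,\Delta}(x)-f(x)=\psi(x)^\top V^{-1}\Big\{\sum_i\psi(X_i)\big(\varepsilon_i+R(X_i)\big)-u\Big\}-R(x).
$$
Apply (4) with a union bound over the polynomially many lists of all entries. Also use $\|\sum_i\psi(X_i)R(X_i)\|_{V^{-1}}\le\sqrt N\sup|R|$. With probability at least $1-1/T$, every ready pair satisfies, at all times,
$$
|\hat f_{h,\Delta}(x)-f(x)|\le C\frac{\Delta}{\ell}\big(\sqrt\ell+\sqrt Nh^\gamma\big)+Ch^\gamma\le\tfrac12(\Delta+\ell h^\gamma).\tag{5}
$$
The last step holds once $T$ exceeds a constant.

*Widths.* Let $h(\Delta)$ be the largest power of two with $\ell h^\gamma\le\Delta$. For $\delta\le\Delta\le1/2$ it lies in the permitted range, since $h(\Delta)^{-d}\le2^d(\ell/\Delta)^D\le T$. Let $w(x)$ be the smallest $\Delta\ge\delta$ for which $(h(\Delta),\Delta)$ is ready at $x$, or one if there is none. The matrices $V$ only grow, which gives (b).

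A label that arrives at width $2\Delta>\delta$ is stored for the pair $(h(\Delta),\Delta)$. The lists of that pair have total length $O(\ell^{3+D}\Delta^{-2-D})$. Summing over the $O(\ell)$ levels bounds the sum in (c) by $C\ell^{4+D}\le\Lambda$.

*Estimates.* Fix $x$. For each $\Delta$, consider the ready pairs $(h,\Delta')$ with $\Delta'\le\Delta$, and take one with the smallest $h$. Let $I_\Delta$ be the closed interval of radius $\Delta$ around its estimate, or the empty set if there is no such pair. Put $I_1=[0,1]$. Let $\hat\Phi_{mk}(x)$ be the midpoint of the last nonempty set among $I_1,\ I_1\cap I_{1/2},\dots$. This construction satisfies (d).

For $w(x)\le\Delta\le1/2$, the selected bandwidth is at most $h(w(x))$, so $f(x)\in I_\Delta$ by (5). Hence both $f(x)$ and $\hat\Phi_{mk}(x)$ lie in $I_{w(x)}$, which proves (a). ∎

### A.2 Additional lemmas and the proof of Lemma 3.7

**Lemma A.1.**

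*(i) Fix $c\in\mathcal C$, $m$ and $k$. Suppose a subfamily of $\{c_i-c_m\}_{i\ne m}\cup\{e_b\}_{b\ge2,\,b\ne k}$ has zero in its convex hull. Then its rank is at least $j_k$.*

*(ii) If $a_1,\dots,a_j\in\mathbb R^K$ are linearly independent, then $\mathrm{vol}\{\mu:\max_i|\langle\mu,a_i\rangle|\le t\}=O(t^j)$, locally uniformly in the $a_i$.*

*Proof.* (i) If the rank is $p$, Carathéodory's theorem writes zero as a positive combination of at most $p+1$ members. The $e_b$ are independent, so at least one member is a difference. Dividing by the total weight of the differences gives an imitation of order at most $p$ with $k\notin B$.

(ii) The cone joining this set to the origin has Lebesgue measure proportional to its $\mathrm{vol}$. The cone lies in the unit cube and in the same $j$ slabs. ∎

**Proof of Lemma 3.7.** Since $j_1\ge1$ and $\mathcal C$ is compact, matrices in $\Theta_\epsilon$ have distinct rows for small $\epsilon$. Fix $m,k$ and write $j=j_k$, $U=U_m(\theta)$ and $v=v_m(\theta)$. We may assume $v>0$. Put
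$$
a_i=\theta_i-\theta_m,\qquad \varrho_i=\max_{\mu\in U}\langle\mu,a_i\rangle>0,\qquad \varrho=\min_{i\ne m}\varrho_i,\qquad \bar\mu=\max_{\mu\in U}\mu_k .
$$
For $t\le\varrho_i$, shrink $U$ by the factor $1-t/\varrho_i$ towards a maximizer of $\langle\cdot,a_i\rangle$. The image lies in $U\cap\{\langle\mu,a_i\rangle\ge t\}$. Therefore
$$
\mathrm{vol}\big(U\cap\{\langle\mu,a_i\rangle<t\}\big)\le Ktv/\varrho_i,
$$
and this bound is trivial for $t>\varrho_i$. A user who leaves the cell when $\theta_{mk}$ increases by $\Delta$ has $\langle\mu,a_i\rangle<\Delta\bar\mu$ for some $i$. Thus
$$
v-v_m(\theta+\Delta E_{mk})\le MK\,\Delta\,\bar\mu\,v/\varrho .
$$
It suffices to find $\epsilon_0$ and $C$ such that, on $\Theta_{\epsilon_0}$,
$$
\text{either}\quad\bar\mu\le C\varrho,\qquad\text{or}\quad j<\infty\ \text{ and }\ v\le C\varrho^{\,j}.\tag{6}
$$

Suppose there are none. Then there is a sequence of matrices converging to a point of $\Theta$, along which $\varrho/\bar\mu\to0$ and, if $j<\infty$, also $v/\varrho^{\,j}\to\infty$. In particular $\varrho\to0$.

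The cell is defined by $\langle\mu,\mathbf 1\rangle=1$ and $\langle\mu,a\rangle\ge0$, where $a$ ranges over the indexed family $\{a_i\}_{i\ne m}\cup\{e_b\}_{b\le K}$. Apply linear programming duality to the smallest $\varrho_i$. It shows that $\varrho\mathbf 1-a_i$ is a nonnegative combination of this family. After normalizing, we obtain weights $y_a\ge0$ with sum one such that
$$
\sum_ay_aa=\varrho'\mathbf 1,\qquad0\le\varrho'\le\varrho .
$$
Taking the inner product with $\mu\in U$ gives
$$
0\le y_a\langle\mu,a\rangle\le\varrho\quad\text{for all }\mu\in U\text{ and all }a.\tag{7}
$$
For $a=e_k$ this yields $y_{e_k}\le\varrho/\bar\mu\to0$.

Pass to a subsequence on which the weights converge. In the limit $\sum_ay_aa=0$, and $e_k$ has weight zero. Some $a_i$ has positive weight, because the $e_b$ are independent. Delete the first coordinate, and delete $e_1$ if it is present. Lemma A.1(i) then shows that the limiting vectors of positive weight have rank at least $j$.

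This is impossible if $j=\infty$. Otherwise, choose $j$ independent vectors among them. Their weights stay bounded below along the sequence, so (7) and Lemma A.1(ii) give $v=O(\varrho^{\,j})$. This contradiction proves (6). ∎

From now on, when $j_1\ge1$, we take $\epsilon_0$ so small that rows are distinct on $\Theta_{\epsilon_0}$ and $2C\epsilon_0<1$, where $C$ is the constant of Lemma 3.7. Ties then have volume zero.

**Lemma A.2.** *Let $j_1\ge1$. If $\Delta\le\epsilon_0$ and $\theta-\Delta E_{mk}\in\Theta_{\epsilon_0}$, then*
$$
v_m(\theta-\Delta E_{mk})-v_m(\theta)\lesssim\Delta\,v_m(\theta)^{1-1/j_k}+\Delta^{j_k},
$$
*where the last term is absent if $j_k=\infty$.*

*Proof.* Call the two volumes $u\ge v$. Lemma 3.7 gives $u-v\le C\Delta u^{1-1/j_k}$. If $u\le2v$, this is the first term. Otherwise $u^{1/j_k}\le2C\Delta$, which gives the second term and is impossible for $j_k=\infty$. ∎

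**Lemma A.3.** *If $j_k\ge1$, $s\in[0,1]$ and $T^{-1/(2+D_k)}\le w\le1$, then*
$$
\min\{ws,\ w^2s^{1-1/j_k}\}\le r_k\,(1+Tsw^{2+D_k}).
$$

*Proof.* Drop the index $k$ and put $y=Tw^{2+D}$. Both $sy$ and $(sy)^{1-1/j}$ are at most $1+sy$. So the left side is at most $(1+sy)\min\{w/y,\ w^2y^{-1+1/j}\}$.

At $w_*=T^{-1/(j+2+D)}$, read as one if $j=\infty$, both expressions in the minimum equal the second term of (2). The first expression decreases in $w$, which handles $w\ge w_*$. The second is a power of $w$, hence monotone, and it equals $T^{-2/(2+D)}\le n_k^{-2/(2+D)}$ at the smallest permitted $w$. This handles $w\le w_*$. ∎

### A.3 The upper bound

We may assume that $T$ exceeds a constant. Fix a round and condition on the past and on $X_t$. Write $\theta=\Phi(X_t)$ and $w_{mk}=w_{mk}(X_t)$, and let $s_m$ be the conditional probability of serving $m$. Sums over $k$ that involve widths run over $k\le K_1$. Lemma 2.1(c) gives, for both routers,
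$$
\frac1T\sum_t\mathbb E\,z_{mk}\le\Lambda,\qquad\text{where}\quad z_{mk}=Ts_mw_{mk}^{2+D_k}\mathbb 1\{w_{mk}>\delta_k\}.\tag{8}
$$
We assume that the bounds of Lemma 2.1(a) hold at the current time. This event is determined by the past, and its failure adds at most $1/T$ to the risk.

**Proof of Theorem 3.8.** We have $\theta-4w\le\tilde\theta\le\theta$. Serving $m$ therefore incurs excess loss at most $4\sum_k\mu_kw_{mk}$.

*The case $j_1=0$.* The expected excess of the round is at most $4\sum_{m,k}w_{mk}s_m$. Since $w_{mk}\ge\delta_k\ge T^{-1/(2+D_k)}$,
$$
w_{mk}s_m\le\delta_k+T^{-1/(2+D_k)}z_{mk}.
$$
The claim follows from (8).

*The case $j_1\ge1$.* Put $\epsilon=\epsilon_0/(8K)$. If some $\delta_k>\epsilon$, then $n_k\lesssim\Lambda$ and the claim is trivial. Otherwise, call a model *coarse* if one of its widths exceeds $\epsilon$. The probability $s_0$ of serving a coarse model satisfies $Ts_0\lesssim\sum_{m,k}z_{mk}$.

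Let $\bar\theta$ agree with $\theta$ in the coarse rows and with $\tilde\theta$ in the others. Then $\tilde\theta\le\bar\theta\le\theta$ and $\bar\theta\in\Theta_{\epsilon_0}$. Let $m$ be a model that is not coarse. Every user who is served $m$ lies in $U_m(\bar\theta)$. Conversely, almost every user in $U_m(\bar\theta)$ is served either $m$ or a coarse model. Hence
$$
v_m(\bar\theta)\le\kappa\bar s_m,\qquad \bar s_m=s_m+s_0\le1 .
$$

Suppose $m$ is served but is not optimal. Let $i$ be optimal, and let $k$ maximize $\mu_kw_{mk}$. Then
$$
0<\langle\mu,\theta_m-\theta_i\rangle\le\langle\mu,\bar\theta_m-\bar\theta_i\rangle+4K\mu_kw_{mk}\le4Kw_{mk}.
$$
So $\mu\in U_m(\bar\theta)\setminus U_m(\bar\theta+4Kw_{mk}E_{mk})$. For a given $k$, this event has probability at most $s_m$. By Lemma 3.7 its probability is also $O(w_{mk}\bar s_m^{1-1/j_k})$. The expected excess of the round is thus at most
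$$
s_0+C\sum_{m\text{ not coarse}}\sum_k\min\{w_{mk}\bar s_m,\ w_{mk}^2\bar s_m^{1-1/j_k}\}.\tag{9}
$$
A summand with $w_{mk}=\delta_k$ is at most $\delta_k^2=\tilde O(r_k)$. By Lemma A.3, every other summand is at most $r_k(1+z_{mk}+Ts_0)$. Averaging over the rounds and applying (8) completes the proof. ∎

**Proof of Theorem 3.9.** Here $n_k=T$, so $\delta_k\le\epsilon=\epsilon_0/(8K)$ for large $T$. Each seed prompt, and also $X_t$, has law $P_X$ and is independent of the width function in force when it arrives. Parts (b) and (c) of Lemma 2.1 therefore give, in every round,
$$
\mathbb E\big[w_{mk}^{2+D_k}\mathbb 1\{w_{mk}>\delta_k\}\big]\le\Lambda/n.\tag{10}
$$
In particular, the probability that some model is coarse is $O(\Lambda/n)$.

Suppose that none is coarse, and write $\hat\theta=\hat\Phi(X_t)$. Then $v_m(\hat\theta)\le\kappa s_m$. If $m$ is served but is not optimal, and $i$ is optimal, then
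$$
0<\langle\mu,\theta_m-\theta_i\rangle\le\langle\mu,\hat\theta_m-\hat\theta_i\rangle+4K\mu_kw_{lk}\le4Kw_{lk},
$$
where $(l,k)$ maximizes $\mu_kw_{lk}$ over $l\in\{m,i\}$ and $k$. There are two cases.

- If $l=m$, then $\mu\in U_m(\hat\theta)\setminus U_m(\hat\theta+4Kw_{mk}E_{mk})$.
- If $l=i$, then almost surely $\mu\in U_i(\hat\theta-4Kw_{ik}E_{ik})\setminus U_i(\hat\theta)$.

All these matrices lie in $\Theta_{\epsilon_0}$. By Lemmas 3.7 and A.2, the expected excess of the round is at most
$$
C\sum_{m,k}\big\{w_{mk}^2s_m^{1-1/j_k}+w_{mk}^{j_k+1}\big\},\tag{11}
$$
with the last term absent if $j_k=\infty$.

If $w^2s^{1-1/j}>ws$, then $j<\infty$ and $s<w^j$, so $w^2s^{1-1/j}\le w^{j+1}$. We may therefore replace the first term of (11) by $\min\{w_{mk}s_m,\ w_{mk}^2s_m^{1-1/j_k}\}$. As in (9), its average over the rounds is $\tilde O(r_k)$. For the second term, (10), Jensen's inequality and $w_{mk}\le1$ give
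$$
\mathbb E\,w_{mk}^{j_k+1}\le\delta_k^2+(\Lambda/n)^{\min\{1,(j_k+1)/(2+D_k)\}}.\qquad∎
$$

### A.4 The lower bound

We use a hypercube of bumps, as in Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010). The additional step is to account for which users can be explored on cheaply. Fix $m$ and define the signed gap
$$
g_\theta(\mu)=\langle\mu,\theta_m\rangle-\min_{i\ne m}\langle\mu,\theta_i\rangle .
$$

**Lemma A.4.** *Fix $a>0$ and $k\le K_1$, and let $\Delta$ be at most a small constant. Suppose the segment from $\theta$ to $\theta'=\theta-\Delta E_{mk}$ lies in $\Theta$, with its $(m,k)$ entry in $[a,1-a]$. Let $\nu$ be a distribution on $\mathbb S$, and let $0<p\le u\le1$ satisfy*
$$
\nu\{g_\theta\ge a\Delta,\ g_{\theta'}\le-a\Delta\}\ge p,\qquad\nu\{g_\theta<a\Delta\}\le u .
$$
*There is a finite family of distributions satisfying Assumptions 3.1 and 3.2, with $\mu\sim\nu$ independent of $X$, on which the following hold.*

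*(a) Every router has worst-case excess risk $\gtrsim\Delta p/(1+Tu\Delta^{2+D_k})$.*

*(b) Suppose a router reads at most $\zeta\Delta^{-2-D_k}$ labels of entry $(m,k)$ in expectation under every member, where $\zeta$ is a small constant. Then its worst-case excess risk is $\gtrsim\Delta p$, even without counting fees.*

*Proof.* Divide $[0,1]^d$ into $N\asymp\Delta^{-D_k}$ equal cubes $Q$. Let $\varphi_Q$ be rescaled copies of a smooth $[0,1]$-valued bump, supported inside $Q$ and equal to one on the central cube of half the side. For $\sigma\in\{0,1\}^N$, put
$$
\Phi^\sigma(x)=\theta-\Delta\sum_Q\sigma_Q\varphi_Q(x)E_{mk}.
$$
Assumption 3.1 holds when the side is a sufficiently large multiple of $\Delta^{1/\gamma_k}$. Let $X$ be uniform, and let the labels be conditionally independent Bernoulli variables.

Stop the process after round $\tau\le T$. Let $R_Q$ be the total excess loss and fees on prompts in $Q$, and let $N_Q$ count the labels of entry $(m,k)$ read there. Fix the other coordinates of $\sigma$, and let $P_0,P_1$ be the laws of the router's history for $\sigma_Q=0,1$. The chain rule gives
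$$
\mathrm{KL}(P_0,P_1)\le C\Delta^2\,\mathbb E_0N_Q.\tag{12}
$$

Consider the event that $X_t$ is in the central cube of $Q$, $g_\theta(\mu_t)\ge a\Delta$ and $g_{\theta'}(\mu_t)\le-a\Delta$. It has probability at least $2^{-d}p/N$ and is independent of the past. On this event, serving $m$ loses at least $a\Delta$ under $P_0$, and not serving $m$ loses at least $a\Delta$ under $P_1$. Hence
$$
\mathbb E_0R_Q+\mathbb E_1R_Q\ge a\Delta\,\frac{2^{-d}p\tau}{N}\,\{1-\mathrm{TV}(P_0,P_1)\}.\tag{13}
$$

*Part (b).* Take $\tau=T$. Averaged over $Q$ and the other coordinates of $\sigma$, $\mathbb E_0N_Q$ is at most $2\zeta\Delta^{-2-D_k}/N$. By (12) and the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$ for small $\zeta$. Averaging (13) over $\sigma$ and summing over $Q$ proves (b).

*Part (a).* Under $P_0$, a label counted in $N_Q$ either comes from a user with $g_\theta<a\Delta$, or adds at least $\min\{a\Delta,\phi\}=a\Delta$ to $R_Q$. So
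$$
\mathrm{KL}(P_0,P_1)\le C\Delta^2\tau u/N+C\Delta\,\mathbb E_0R_Q .
$$
Take $\tau=\lfloor\min\{T,\zeta N/(u\Delta^2)\}\rfloor$ with $\zeta$ small. For small $\Delta$ we have $\tau\ge1$.

If $\mathbb E_0R_Q\le\zeta/\Delta$, the divergence is at most $1/2$, and (13) gives $\mathbb E_0R_Q+\mathbb E_1R_Q\gtrsim\Delta p\tau/N$. Otherwise $\mathbb E_0R_Q>\zeta/\Delta\ge\Delta p\tau/N$, because $p\le u$. Averaging over $\sigma$ and summing over $Q$ gives excess risk $\gtrsim\Delta p\tau/T$, which is (a). ∎

**Proof of Theorem 3.5.** It suffices to obtain each term of each $r_k$ separately. Fix $k\le K_1$ and take $\nu=\mathrm{vol}$.

*Placing a tie.* Take any $c\in\mathcal C$, a model $m$, a nonempty $S\subset[M]\setminus\{m\}$ and a set $B\subset\{2,\dots,K\}\setminus\{k\}$. Let $W\subset\mathbb R^{K-1}$ be the span of $\{c_i-c_m\}_{i\in S}\cup\{e_b\}_{b\in B}$.

If $k=1$, put $c'=c$. Otherwise, move $c$ towards an interior point of its convex factor in Assumption 3.2. This gives $c'$ with $\|c'-c\|\lesssim\Delta$ whose $(m,k)$ entry can move by $\Delta$ in either direction within $\mathcal C$.

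Define $\lambda^0\in\mathbb R^{K-1}$ by $\lambda_b^0=0$ for $b\in B$ and $\lambda^0_b=1/(8K)$ otherwise. Put $q_i=\frac12-\langle\lambda^0,c_i'\rangle$ for $i\in S\cup\{m\}$, and $q_i=1$ for the remaining models. Set
$$
\theta^\circ=(q,c'),\qquad\theta=\theta^\circ+\tfrac\Delta2E_{mk},\qquad\theta'=\theta^\circ-\tfrac\Delta2E_{mk}.
$$
Parametrize users by $\mu=\mu_1(1,\lambda^0+z)$. For $i\in S$ we then have $\langle\mu,\theta_i^\circ-\theta_m^\circ\rangle=\mu_1\langle z,c_i'-c_m'\rangle$.

Let $\Pi_W$ be the orthogonal projection onto $W$. For a small constant $\beta$, consider the users with
$$
\|z\|\le\beta,\qquad\|\Pi_Wz\|\le\beta\Delta,\qquad z_b\ge0\ \text{ for }b\in B .
$$
They have volume $\gtrsim\Delta^{\dim W}$. Indeed, the first two constraints are invariant under a change of sign of any $z_b$ with $b\in B$, because $e_b\in W$. The third constraint therefore costs only a factor $2^{-|B|}$.

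For these users, models outside $S\cup\{m\}$ are worse than $m$ by a constant, and $|g_{\theta^\circ}|\le C\beta\Delta$. Also $\mu_k\ge1/(32K)$, because $k\notin B$. Now $g_\theta=g_{\theta^\circ}+\mu_k\Delta/2$ and $g_{\theta'}=g_{\theta^\circ}-\mu_k\Delta/2$. So for small constants $\beta$ and $a$, Lemma A.4 applies with
$$
p\asymp\Delta^{\dim W}.\tag{14}
$$

*The first term of $r_k$.* Take $|S|=1$ and $B=\emptyset$, choosing two models with identical resources if $j_k=0$. Then $\dim W=\min\{j_k,1\}$. Let $\Delta$ be a small multiple of $n_k^{-1/(2+D_k)}$.

If the router makes more than $T$ purchases in expectation under some member of the family, its risk is at least $\phi$. Otherwise it reads at most $2n_k$ labels of metric $k$ in expectation under every member. Lemma A.4(b), with $u=1$, then gives risk $\gtrsim\Delta^{1+\min\{j_k,1\}}$.

*The second term of $r_k$.* If $j_k=\infty$, this term is at most the first. Otherwise, take $(c,m,S,B)$ from an imitation (1) of order $j=j_k$ with $k\notin B$. The $j+1$ vectors that span $W$ are dependent, and Lemma A.1(i) bounds their rank below. So $\dim W=j$.

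The linear map $Jz=(-\langle\lambda^0,z\rangle,z)$ is injective. It satisfies $\theta_i-\theta_m=J(c_i-c_m)+O(\Delta)$ for $i\in S$, and $\langle\mu,Je_b\rangle=\mu_b\ge0$ for $b\in B$. If $g_\theta(\mu)<a\Delta$, all the numbers
$$
\langle\mu,J(c_i-c_m)\rangle\quad(i\in S),\qquad\langle\mu,Je_b\rangle\quad(b\in B)
$$
are therefore at least $-C\Delta$. By (1), a fixed positive combination of them is zero. Hence each has absolute value $O(\Delta)$, and Lemma A.1(ii) gives $\mathrm{vol}\{g_\theta<a\Delta\}\lesssim\Delta^j$.

Together with (14), this allows $p\asymp u\asymp\Delta^j$. Let $\Delta$ be a small multiple of $T^{-1/(j+2+D_k)}$. Lemma A.4(a) gives risk $\gtrsim\Delta^{j+1}$, which is the second term. ∎

### A.5 The comparison protocols

We prove the first and last rows of the table. By (11), a round of plug-in routing has expected excess $O(\sum_{m,k}w_{mk}^2)$. This bound is trivially true when some model is coarse.

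If all labels are revealed after every round, Lemma 2.1(c) and Jensen's inequality give risk $\tilde O(T^{-2/(2+D)})$, where $D=d/\gamma$. If the router is frozen after $n$ fully labelled prompts, (10) gives $\tilde O(n^{-2/(2+D)})$.

The proof of Lemma A.4(b) uses only the number of labels of one entry. With (14) and $\dim W=1$, it gives matching lower bounds in both protocols. In the second protocol the fees add a term of order $n/T$, and minimizing over $n$ gives $T^{-2/(4+D)}$.

### A.6 Proof of Theorem 3.11

Because $\mu_1\ge3/4$, every user strictly prefers the more accurate of two models whose error rates differ by more than $1/3$.

Fix a small constant $\Delta_1\le1/10$ with $1/\Delta_1$ an integer. Give all other models the error rate $1/2$, and raise $q_m$ from zero to one in steps of $\Delta_1$. The share of $m$ falls from one to zero, so some step loses at least $\Delta_1$ of it. That step contributes $\gtrsim1/T$ to (3). All terms of (3) with $\Delta>\Delta_1$ are $O(1/T)$. Hence $\omega_T\gtrsim1/T$, and restricting (3) to $\Delta\le\Delta_1$ changes it by at most a constant factor.

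*Upper bound.* Use the notation of Appendix A.3, and put $w_m=\max_kw_{mk}$. Clipping preserves $\theta-4w\le\tilde\theta\le\theta$. A user who is wrongly served $m$ loses at most $4w_m$, and would not be served $m$ under $\tilde\theta+6w_mE_{m1}$. By (3), the expected excess of the round is at most
$$
\omega_T\sum_m\big\{1+Ts_m(\tilde\theta)(6w_m)^{2+D}\big\}\lesssim\omega_T\sum_{m,k}\big\{1+z_{mk}+T\delta_k^{2+D_k}\big\}.
$$
Since $n_k=T$, we have $T\delta_k^{2+D_k}\lesssim\Lambda$. Now apply (8).

*Lower bound.* Fix $\theta\in\Theta$, $m$ and $\Delta\le\Delta_1$ with
$$
p=s_m(\theta)-s_m(\theta+\Delta E_{m1})>0,\qquad u=s_m(\theta).
$$
As $u>0$, every $q_i\ge q_m-1/3$. Shift all error rates so that $q_m=1/2$, and lower to one any that exceed one. The lowered models lose to $m$ for every user, even after $q_m$ is raised by $\Delta$. So $p$ and $u$ are unchanged, and the new $\theta$ lies in $\Theta$.

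The users counted in $p$ have $-\Delta\le g_\theta\le0$. Also $\nu\{g_\theta<0\}\le u$.

Choose $k$ with $D_k=D$, and put $\Delta'=6\Delta/\underline\mu$. Define two matrices as follows.

- If entry $(m,k)$ of $\theta$ can be lowered by $\Delta'$ within $\Theta$, put $\theta^+=\theta+3\Delta E_{m1}$ and $\theta^-=\theta^+-\Delta'E_{mk}$. For small $\Delta_1$ this case always applies when $k=1$.
- Otherwise the entry can be raised by $\Delta'$. Put $\theta^-=\theta-3\Delta E_{m1}$ and $\theta^+=\theta^-+\Delta'E_{mk}$.

In both cases $g_{\theta^+}\ge g_\theta+2\Delta$ and $g_{\theta^-}\le g_\theta-2\Delta$, $\nu$-almost surely. Therefore
$$
\nu\{g_{\theta^+}\ge\Delta,\ g_{\theta^-}\le-\Delta\}\ge p,\qquad\nu\{g_{\theta^+}<\Delta\}\le u .
$$
Apply Lemma A.4(a) to $(\theta^+,\theta^-)$, with step $\Delta'$ and a small constant $a\le\underline\mu/6$. It gives risk $\gtrsim\Delta p/(1+Tu\Delta^{2+D})$. Taking the supremum over $\theta$, $m$ and $\Delta\le\Delta_1$ completes the proof. ∎
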